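# Multiscale M-estimator for Near-Linear-Time Maximum Consensus with Spread Inliers

Claude

*Autonomous unpublished manuscript*

## Abstract

At inlier rate $w$, RANSAC draws about $w^{-s}$ samples, where $s$ is the minimal sample size. This paper shows that the exponent can be brought arbitrarily close to $m+1$, where $m$ is the dimension of the source domain, provided that the inliers are spread over that domain. The outliers are arbitrary, and so is the inlier noise within the threshold. For a fixed non-degenerate model with a bounded parameter range, we give a *deterministic* algorithm that uses $O(N^{1+\eta})$ arithmetic operations on $N$ measurements. At a slightly enlarged threshold, its consensus is at least $1-\delta$ times the size of every spread consensus set. Such sets can be almost as small as $N^{m/(m+1)}$. The result covers homography estimation (exponent 3 instead of 4) and camera resectioning (4 instead of 6) with the $\ell_2$ quasi-convex residual. It also covers rational models with a scalar residual and any fixed number of parameters. The proof writes the non-smooth loss as a sum of differences of continuous losses, and uses Fourier decoupling to show that each difference is small on most of the parameter space. The bounds are asymptotic and the hidden constants are large.

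## 1 Introduction

Maximum consensus estimation seeks the model that agrees with the most measurements. It is NP-hard, and W[1]-hard in the number $d$ of parameters [5]. Exact enumeration takes about $N^{d+1}$ time [6]. RANSAC [7] needs about $w^{-s}$ trials to draw one sample of $s$ inliers, which is prohibitive when $w$ is small.

Le et al. [15] treat the problem as an M-estimation with a 0–1 loss. Their ADMM scheme is deterministic, splits into independent sub-problems, and handles the $\ell_2$ transfer error. Like the other refinement schemes [14], however, it relies on an initial estimate, and its analysis does not bound the consensus it attains. This leaves open whether a method with these three features can be globally near-optimal and also faster than RANSAC on heavily contaminated data.

**Contributions** We give such a method under one assumption on the data: the source points of the inliers are *spread* over their domain (Definition 1). The model is fixed and non-degenerate, and its parameters range over a bounded set (Sec. 2.2). For any fixed $\delta,\eta,A>0$, the algorithm runs in $O(N^{1+\eta})$ time and attains $1-\delta$ times the size of the largest spread consensus set in the following cases.

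- For homographies and projective cameras with the $\ell_2$ residual, the threshold is enlarged from $\varepsilon$ to $(1+\delta)\varepsilon+N^{-A}$. The number of inliers may be any power of $N$ above $N^{2/3}$ and $N^{3/4}$, respectively. Near these limits RANSAC draws about $N^{4/3}$ and $N^{3/2}$ samples.
- For rational models with a scalar residual, the threshold is enlarged only to $\varepsilon+N^{-A}$. For plane curves the number of inliers may be any power of $N$ above $\sqrt N$, where RANSAC draws about $N^{d/2}$ samples. Our exponent does not depend on $d$.

No initial estimate is needed, and the outliers may be placed adversarially, even just outside the threshold.

**Related work** Approximation schemes for general linear data have an exponent that grows with $d$. For example, [16] maximizes halfspace discrepancy in $\mathbb R^d$ to additive error $\alpha N$ in $O(N+\alpha^{-d}\log^4(1/\alpha))$ time, and here one needs $\alpha<w$. Sudan's list decoder [19] finds polynomials with order $\sqrt N$ inliers, but requires exact agreement. Arora and Khot [1] posed the noisy problem, and the efficient algorithms of [12, 13] need a majority of inliers. For fixed degree and spread inliers, we approach Sudan's exponent with noise of any size. To our knowledge, no earlier algorithm lowers RANSAC's exponent for homographies with noisy inliers and arbitrary outliers, even when the inliers are spread.

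Several ideas are borrowed. Our one deep tool is the decoupling theorem of [2, 10, 11]. Deducing smoothing estimates from decoupling goes back to Wolff [20], and the use of narrow frequency bands is in the spirit of [18]. For plane curves, the inequality behind Lemma 2 is essentially the local smoothing estimate of Chen, Guo and Yang [4]; see also [8, 21]. We prove the form we need, including a version for maps into the plane. Our merge step combines the recursion of fast Radon transforms [3] with pruning in the style of Goldreich and Levin [9]. Repeated cell-wise refinement of residuals appears in [13].

## 2 Preliminaries

### 2.1 Maximum Consensus

The input consists of $N$ measurements $(x_i,y_i)\in[0,1)^m\times\mathbb R^v$ and a threshold $\varepsilon\ge0$. A model is a family of maps $h_\theta:[0,1]^m\to\mathbb R^v$. The parameter $\theta$ ranges over a cube, which we rescale to $\Theta=[0,1)^d$. The consensus of $\theta$ is

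$$\mathcal C_\varepsilon(\theta)=\#\{i:\ f_i(\theta)\le\varepsilon\},\qquad f_i(\theta)=\|h_\theta(x_i)-y_i\|_2. \tag{1}$$

A *consensus set* is a set $\mathcal I$ for which some $\theta\in\Theta$ has $f_i(\theta)\le\varepsilon$ for all $i\in\mathcal I$.

**Definition 1** Let $r_*=N^{-1/(m+1)-\gamma}$. A set $\mathcal I$ is *$(\kappa,\gamma)$-spread* if every axis-parallel cube of side $r_*$ contains $x_i$ for at most $\kappa r_*^m|\mathcal I|$ indices $i\in\mathcal I$.

A non-empty spread set has at least $N^{m/(m+1)+m\gamma}/\kappa$ members. Conversely, take at least $N^{m/(m+1)+2m\gamma}$ independent points from a density bounded by $\kappa_0$. By Chernoff's bound on a grid of side $r_*$, they are $(2^{m+1}\kappa_0,\gamma)$-spread with probability tending to one.

Running time counts arithmetic operations and comparisons on real numbers. By quantifier elimination, a semi-algebraic condition of fixed size can be tested in $O(1)$ time.

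### 2.2 Models

We consider two classes. Write $\|u\|_J=\sup_{x\in J}\|u(x)\|_2$, and use the maximum norm for parameters.

A *scalar model* has $v=1$. The function $h_\theta(x)$ is rational in $(\theta,x)$, with a denominator that does not vanish on $\overline\Theta\times[0,1]^m$. It is non-degenerate in the sense that, for some $R$ and $c>0$,

$$\max_{|\alpha|\le R}\big|\partial_x^\alpha(h_\theta-h_{\theta'})(x)\big|\ge c\,|\theta-\theta'|\quad\text{for all }x,\theta,\theta'. \tag{2}$$

Polynomials of a fixed degree with bounded coefficients are an example.

A *projective model* has $v=2$, $m\ge2$ and

$$h_\theta(x)=\frac{\mathbf Ax+\mathbf b}{\mathbf c^Tx+1}, \tag{3}$$

where $\theta$ lists the $3m+2$ coefficients. We require that the denominator be positive and that the Jacobian in $x$ have rank two on $\overline\Theta\times[0,1]^m$. Any compact set of such maps is covered by finitely many such cubes, which can be treated separately. The residual (1) is then an $\ell_2$ quasi-convex residual of the kind studied in [15].

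**Lemma 1** *A projective model has the following properties.*

*(a) It satisfies (2) with $R=2$, and each of its two coordinates is a scalar model in its own $2m+1$ parameters.*

*(b) Rotate the target plane arbitrarily. Let $J'\subset J\subset[0,1]^m$ be cubes with side ratio $1/K$, and let $\omega>0$. Consider a set of maps of the model whose first coordinates are pairwise within $\omega$ on $J$, and whose second coordinates are pairwise within $\omega$ on $J'$. Their second coordinates are covered by $O(K^m)$ balls of radius $O(\omega)$ in the norm $\|\cdot\|_J$.*

**Proof** Around any point $x_0$, the two coordinates have the form

$$h_j(x_0+z)=b_j+\frac{a_j^Tz}{1+\tilde c^Tz},\qquad \nabla^2h_j(x_0)=-(a_j\tilde c^T+\tilde ca_j^T).$$

By compactness these local coefficients are bounded, while $\|a_j\|$ and the denominator are bounded away from zero. This holds uniformly over rotations. The Frobenius norm of $ae^T+ea^T$ is at least $\|a\|\|e\|$, so any two maps satisfy

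$$\|\tilde c-\tilde c'\|=O\big(\|a_j-a_j'\|+\|\nabla^2(h_j-h_j')(x_0)\|\big). \tag{4}$$

The coefficients in (3) are Lipschitz functions of the local ones. This proves (a).

For (b), take $x_0\in J'$ and let $J$ have side $r_J$. A difference $h_j-h'_j$ is a quadratic polynomial divided by a product of two denominators. On a cube of side $\rho$, its derivatives of order $i\le2$ are therefore $O(\rho^{-i})$ times its supremum. Applying this and (4) with $j=1$ gives $\|\tilde c-\tilde c'\|=O(\omega/r_J^2)$. Hence, on $J$,

$$h_2'-h_2=(b_2'-b_2)+\frac{(a_2'-a_2)^Tz}{1+\tilde c^Tz}+O(\omega).$$

The hypothesis on $J'$ gives $|b_2'-b_2|\le\omega$ and $\|a_2'-a_2\|=O(K\omega/r_J)$. Fix $h$ and round $a_2'-a_2$ to a grid of spacing $\omega/r_J$. There are $O(K^m)$ outcomes. ∎

### 2.3 Decoupling

Fix a degree $D$. Put $\Gamma(x)=(x^\alpha)_{1\le|\alpha|\le D}$ and $\mathcal K=\sum_{1\le|\alpha|\le D}|\alpha|$. We use the following large-exponent case of [11, Theorem 1.1 and Example 1.3]. It is due to [2] for $m=1$ and to [10] in general.

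**Decoupling theorem** *There are $q\ge2$ and $c>0$, depending only on $m$ and $D$, with the following property. Let $K$ be a power of two, and divide $[0,1)^m$ into $K^m$ equal cubes $J'$. If each $\phi_{J'}$ has Fourier support within $cK^{-D}$ of $\Gamma(J')$, then for every $\zeta>0$,*

$$\big\|\operatorname{avg}_{J'}\phi_{J'}\big\|_q^q\le C_\zeta\,K^{\zeta-\mathcal K}\operatorname{avg}_{J'}\|\phi_{J'}\|_q^q. \tag{5}$$

## 3 Multiscale formulation for Consensus Maximization

Fix a model, constants $\kappa\ge1$ and $\gamma,\delta,\eta\in(0,1)$, and an integer $A\ge1$. A spread set is also spread at every coarser scale, with $2^m\kappa$ in place of $\kappa$, so we may assume $\gamma\le1/(m(m+1))$. We may also assume that $N$ is large, since for bounded $N$ a grid search suffices.

Choose an integer $D\ge\max(R,2)$ and a multiple $t$ of $D+1$. Let $K$ be the largest power of two with $\ell:=K^t\le1/r_*$. A *block* is a $K$-adic subcube of $[0,1)^m$ of side at least $1/\ell$, and a *cell* is a block of side $1/\ell$. The centre of a block $J$ is $x_J$ and its side is $r_J$. Let $T$ be a power of two comparable to $N^{1/(m+1)}$, and set

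$$r=\ell^{-1/(D+1)},\qquad \tau=(\log N)^{-2},\qquad \delta_0=\frac{\delta}{2^{m+1}\kappa},$$

$$L=\lceil2A/\gamma\rceil+1,\qquad \beta=\frac{\delta_0}{2L+6},\qquad k_0=\Big\lceil\frac{2N}{\beta\ell^m}\Big\rceil.$$

These choices give

$$\ell^mk_0=O(N),\qquad k_0=O(TN^{-\gamma}),\qquad T=O(\ell N^{-\gamma}). \tag{6}$$

The notation $\tilde O$ hides constants and powers of $\log N$, which may depend on all the fixed quantities. We write $X\lessapprox Y$ if $X\le\tilde O(r^{-C}K^{C'})Y$, where $C$ is independent of $D$ and $t$, and $C'$ is independent of $t$. By taking first $D$ and then $t$ large, this factor can be made smaller than any prescribed positive power of $N$.

Let $n_J(\theta)$ be the number of inliers of $\theta$ in the cell $J$ at threshold $\varepsilon$. For a cap $\mu\ge1$, define

$$\mathcal C^\mu_\varepsilon(\theta)=\ell^{-m}\sum_{\text{cells }J}\min\{1,n_J(\theta)/\mu\}. \tag{7}$$

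We shall maximize this capped consensus up to an additive error $\delta_0$.

### 3.1 Smoothed scores

A *frame* is a dyadic cube $B\subset\Theta$, with centre $\theta_B$, together with a unit of length $\upsilon$ that is a power of two. The side of $B$ must be $T_B$ units, where $1\le T_B=O(T)$. The frame is *standard* if $T_B=T$. Inside a frame, parameters and residuals are both measured in this unit. Put

$$u_\theta=(h_\theta-h_{\theta_B})/\upsilon,\qquad\theta\in B.$$

Every derivative of $u_\theta$ in $x$ is $O(T)$. By (6), $u_\theta$ varies by $O(N^{-\gamma})$ on a cell. On a block of side at most $r$, it is within $O(Tr^{D+1})=O(N^{-\gamma})$ of its Taylor polynomial of degree $D$. Moreover, (2) holds for $u$, and $\|u_\theta(x)-u_{\theta'}(x)\|\le C_0|\theta-\theta'|$ for a constant $C_0\ge1$ that depends only on the model.

A *score of complexity $k\ge1$* is a function $S(x,y)\in[0,1]$ that depends on $x$ only through its cell. If $v=1$, each $S(x,\cdot)$ must be a step function with $O(k)$ jumps. If $v=2$, it must be constant on unit pixels and non-zero on $O(k)$ of them.

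For $s=1,2,4,\dots$, let $S_s(x,y)$ be the average of $S(x,\cdot)$ over the cube of side $s$ centred at $y$. These averages are orthogonal range sums, so each takes $\tilde O(1)$ time after $\tilde O(k)$ preprocessing per cell. Define

$$F_s(\theta)=\int_{[0,1)^m}S_s(x,u_\theta(x))\,dx,\qquad G_s=F_s-F_{2s}.$$

Each $F_s$ is an M-estimation objective with a continuous loss, and it is $O(1/s)$-Lipschitz. The finest one decomposes as

$$F_1=F_{T_B}+\sum_{s<T_B}G_s. \tag{8}$$

Now fix $s$ and rescale by putting $\hat u_\theta=u_\theta/s$ and $g(x,y)=(S_s-S_{2s})(x,sy)$. Then $|g|\le1$, and $g$ is $\Lambda$-Lipschitz in $y$ for an absolute constant $\Lambda\ge1$. Each $g(x,\cdot)$ vanishes outside $O(k)$ unit cubes, so

$$M_s:=\max_x\int|g(x,y)|\,dy=O(k).$$

For a block $J$ and a map $p$, write $G_J(p)=\operatorname{avg}_{x\in J}g(x,p(x))$.

### 3.2 Detailed steps

#### 3.2.1 Counting local models

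Let $\mathcal P$ be the space of real polynomials of degree at most $D$, and let $\Delta=\dim\mathcal P$. The *$J$-coefficients* of a polynomial are its coefficients after $J$ is rescaled to the unit cube. Let $d_Jp$ be Lebesgue measure in these coefficients. If $J'$ is a child of $J$, the change of coefficients is triangular with diagonal entries $K^{-|\alpha|}$. Thus on $\mathcal P$,

$$d_{J'}p=K^{-\mathcal K}d_Jp. \tag{9}$$

Put $\sigma=\tau/(3\Lambda\,5^t)$. In $\mathcal P^v$, take a grid of $J$-coefficients with spacing comparable to $\sigma$, fine enough that every element is within $\sigma/2$ of the grid in $\|\cdot\|_J$. A grid element $p$ is *admissible* for $J$ if $\|p-\hat u_\theta\|_J\le\sigma$ for some $\theta\in B$. This can be tested in $O(1)$ time.

Let $e=0$ for scalar models and $e=m$ for projective models.

**Lemma 2** *For every block $J$, the number of admissible $p$ with $|G_J(p)|\ge\sigma$ is $\lessapprox(r_J\ell)^eM_s$.*

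**Proof** Call a quantity negligible if it is $O(N^{-C})$ for every $C$. Put $W_0=K^{D+1}$ and

$$\Omega_J(W)=\{p\in\mathcal P^v:\ \|p-\hat u_\theta\|_J\le W\text{ for some }\theta\in B\}.$$

For $W=\tilde O(W_0)$, this set has volume $N^{O(1)}$.

*Step 1: narrow frequency bands.* In the variable $y$, the function $g$ is the convolution of a function bounded by one with

$$\psi=\mathbf 1_{[-1/2,1/2]^v}-2^{-v}\mathbf 1_{[-1,1]^v}.$$

Let $\chi$ be a Schwartz function whose Fourier transform has compact support and equals one near the origin. Put $\chi_a=a^{-v}\chi(\cdot/a)$. Since $\psi$ has bounded variation, $\|\psi-\psi*\chi_a\|_1=O(a)$. Since it has mean zero and compact support, $\|\psi*\chi_{1/a}\|_1=O(a)$.

Take $a$ to be a small multiple of $\sigma$. Then $g*(\chi_a-\chi_{1/a})$ is uniformly within $\sigma/4$ of $g$, and its frequencies satisfy $c\sigma\le\|\xi\|\le C/\sigma$. A smooth partition of unity in frequency splits it into $\tilde O(W_0^v)$ pieces $g^\nu$. Each piece has frequencies within $1/W_0$ of a point $\xi_\nu$ with $\|\xi_\nu\|\ge c\sigma$. It is the convolution of $g$ with a kernel of bounded $L^1$ norm, so

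$$|g^\nu|=O(1),\qquad\int|g^\nu(x,y)|^q\,dy=O(M_s). \tag{10}$$

Define $G_J^\nu$ from $g^\nu$ as $G_J$ was defined from $g$, and set

$$Z_\nu(J,W)=\int_{\Omega_J(W)}|G_J^\nu(p)|^q\,d_Jp.$$

Around each $p$ counted in the lemma, there is a ball of radius comparable to $\sigma$ on which $|\sum_\nu G_J^\nu|\ge\sigma/4$. These balls can be taken disjoint and inside $\Omega_J(W_0)$. The count is therefore at most

$$\tilde O(W_0^{vq})\max_\nu Z_\nu(J,W_0). \tag{11}$$

Fix $\nu$. If $v=2$, rotate the target so that $\xi_\nu$ lies on the first axis, and write $p=(p_1,p_2)$. If $v=1$, ignore $p_2$ in what follows.

*Step 2: decoupling the first coordinate.* Let $J$ be a block that is not a cell, and let $W=\tilde O(W_0)$. Choose a function $\varphi$ on $\mathbb R^\Delta$ with compact Fourier support, with $|\varphi|\ge1$ on the unit cube centred at the origin, and with $|\varphi(z)|=O(\exp(-c\|z\|^{1/2}))$. The Fourier transform of a suitable Gevrey bump function has these properties. Its tail beyond radius $\log^3N$ is negligible.

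Fix $p_2$. Cover the set of $p_1$ with $(p_1,p_2)\in\Omega_J(W)$ by the lattice cubes of side $W_0$, in $J$-coefficients, that meet it. For such a cube with centre $z$, and for each child $J'$ of $J$, consider

$$\phi_{J'}(p_1)=\varphi\big((p_1-z)/W_0\big)\,G^\nu_{J'}(p_1,p_2).$$

Rescale $J$ to the unit cube. The function $G^\nu_{J'}$ is a superposition of the exponentials

$$\exp\big(2\pi i(\xi_1p_1(x)+\xi_2p_2(x))\big),\qquad x\in J',\quad\|\xi-\xi_\nu\|\le1/W_0. \tag{12}$$

Freeze the constant coefficient of $p_1$. In the remaining coefficients, $\phi_{J'}$ has Fourier support within $O(1/W_0)$ of $\xi_{\nu,1}\Gamma(J')$. After division by $\xi_{\nu,1}$, this distance is $O(1/(\sigma W_0))=o(K^{-D})$. Since (5) is invariant under dilations, it applies, and we take $\zeta=1/t$.

Now integrate over the constant coefficient, sum over $z$, and integrate over $p_2$. The weight $\sum_z|\varphi((p_1-z)/W_0)|^q$ is bounded. Its integral over the points farther than $W_0\log^3N$ from all the centres is negligible. Using $G_J^\nu=\operatorname{avg}_{J'}G^\nu_{J'}$ and (9), we obtain, up to a negligible term,

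$$Z_\nu(J,W)\le O(K^{1/t})\operatorname{avg}_{J'}\int_{\Omega_J(W')}|G_{J'}^\nu(p_1,p_2)|^q\,d_{J'}p_1\,d_Jp_2, \tag{13}$$

where $W'=\tilde O(W_0)$. If $v=1$, the integral is at most $Z_\nu(J',W')$, because $\Omega_J(W')\subset\Omega_{J'}(W')$.

*Step 3: the second coordinate.* Let $v=2$. In (12) we have $|\xi_2|\le1/W_0$. As a function of the $J'$-coefficients of $p_2$, therefore, $G^\nu_{J'}$ has frequencies of size $O(1/W_0)$. It is reproduced by convolution with a kernel $W_0^{-\Delta}\tilde\varphi(\cdot/W_0)$, where $\tilde\varphi$ decays like $\varphi$. Hölder's inequality gives, up to a negligible term,

$$|G^\nu_{J'}(p_1,p_2)|^q\le O(W_0^{-\Delta})\int_{\|p_2'-p_2\|_{J'}\le W_0\log^3N}|G^\nu_{J'}(p_1,p_2')|^q\,d_{J'}p_2'.$$

Insert this into (13) and integrate over $p_2$ first, with $(p_1,p_2')$ fixed. Only pairs $(p_1,p_2')\in\Omega_{J'}(W'')$ contribute, where $W''=\tilde O(W_0)$.

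Every contributing $p_2$ is within $W'$, on $J$, of the second coordinate of some $\hat u_\theta$. The first coordinate of this $\hat u_\theta$ is within $W'$ of $p_1$ on $J$, and its second coordinate is within $W''$ of $p_2'$ on $J'$. Differences of the maps $\hat u_\theta$ are a fixed multiple of differences of the maps $h_\theta$, so Lemma 1(b) applies. It shows that the contributing $p_2$ have $d_J$-measure $\tilde O(K^mW_0^\Delta)$.

For both classes of models we have thus shown that, for some $W''=\tilde O(W_0)$ and up to a negligible term,

$$Z_\nu(J,W)\le\tilde O(K^{e+1/t})\operatorname{avg}_{J'}Z_\nu(J',W''). \tag{14}$$

*Step 4: iteration.* If $J$ is a cell, every $\hat u_\theta$ is within one of a constant on $J$. The non-constant $J$-coefficients of any $p\in\Omega_J(W)$ are then $\tilde O(W_0)$. Integrating over the constant coefficients first, Jensen's inequality and (10) give $Z_\nu(J,W)\le\tilde O(W_0^{v\Delta})M_s$.

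For a general block, at most $t$ applications of (14) give

$$Z_\nu(J,W_0)\le\tilde O(KW_0^{v\Delta})\,(r_J\ell)^eM_s$$

up to a negligible term. Substitute this into (11). The count is an integer, so the negligible term can be removed by doubling the bound. ∎

#### 3.2.2 Merge step

Lemma 2 allows us to keep every significant local model while merging cells into larger blocks.

**Lemma 3** *Given a frame and a score of complexity $k$, the following can be computed in time $\lessapprox\ell^mk$.*

*(a) For each $s<T_B$, a family $\mathcal H_s$ of $\lessapprox\ell^eM_s$ dyadic cubes of side $s$, such that $|G_s|\le\tau$ on the rest of $B$.*

*(b) A partition of $B$ into $\lessapprox\ell^ek$ dyadic cubes, each with a value that is within $O(1/\log N)$ of $F_1$ throughout the cube.*

**Proof** Fix $s$. For each block $J$ of side $K^j/\ell\le r$ we build a table, in which missing entries are read as zero. It approximates $G_J(p)$, for every admissible $p$, within $E_j=3\Lambda\sigma5^j$. On these blocks every $\hat u_\theta$ is within $\sigma$ of an admissible element, namely its rounded Taylor polynomial.

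For a cell, store the non-zero values $g(x_J,p(x_J))$. An admissible $p$ varies by at most $3\sigma$ on the cell, so the error is at most $E_0$. There are $\tilde O(k)$ entries, and they can be enumerated from the support of $g(x_J,\cdot)$.

Next let $J$ have children at level $j$, and let $p$ be admissible for $J$. For each child $J'$, choose by a fixed rule an admissible $p'$ with $\|p-p'\|_{J'}\le2\sigma$. One exists, and only $O(1)$ grid elements need to be tried. Let $V(p)$ be the average of the corresponding table values. Then

$$|V(p)-G_J(p)|\le E_j+2\Lambda\sigma\le2E_j.$$

Store $V(p)$ if $|V(p)|\ge3E_j$. The new table has error at most $5E_j$, as required. Every stored $p$ has $|G_J(p)|\ge E_j\ge\sigma$, so Lemma 2 bounds the size of the table.

We only need to examine those $p$ that are within $2\sigma$, on some child, of a stored entry of that child. There are $O(K^{v\mathcal K})$ of these per entry. The entries at one level number $\lessapprox r_J^{-m}(r_J\ell)^ek\le\ell^mk$. Hence all the tables are built in the stated time.

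To estimate $G_s(\theta)$, look up the rounded Taylor polynomial of $\hat u_\theta$ on each block of side $r$, and average the results. This takes time $\lessapprox1$. The error is at most $E_{t-1}+\Lambda\sigma\le\tau$.

The estimate is zero unless $\|\hat u_\theta-p\|_J\le\sigma$ for some block $J$ of side $r$ and some stored $p$. If $\theta$ and $\theta'$ both satisfy this condition, their Taylor polynomials differ by at most $3\sigma$ on $J$. By (2), $|\theta-\theta'|=O(sr^{-R})$. For each stored $p$, descend the dyadic tree of $B$ to side $s$, keeping the cubes that contain such a $\theta$. Only $O(r^{-Rd})$ cubes are kept at each level. The final cubes, over all $J$ and $p$, form $\mathcal H_s$. This proves (a).

For (b), divide each cube of each $\mathcal H_s$ into dyadic cubes of side comparable to $\tau s$. Also divide $B$ into dyadic cubes of side comparable to $\tau T_B$. Take the coarsest dyadic partition in which each of these small cubes is a union of parts. It has $\lessapprox\ell^ek$ parts.

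On each part, every term of (8) varies by $O(\tau)$, either by the Lipschitz bound or by (a). Estimate each $G_s$ at the centre of the part from the tables. For $F_{T_B}$, a direct sum over the cell centres at $\tilde O(1)$ parameter values suffices. There are $O(\log N)$ terms, so the total error is $O(1/\log N)$. ∎

#### 3.2.3 Zoom step

A single frame cannot resolve a threshold much smaller than a cell. We therefore pass to smaller frames, and we must do so without multiplying the amount of data. In this subsection the model is scalar and the frame is standard.

**Lemma 4** *Let $S$ have complexity $k$, and suppose that $\int S(x,y)\,dy\le M$ for all $x$. In time $\lessapprox\ell^mk$, one can cover $\{\theta\in B:F_1(\theta)\ge\beta\}$ by dyadic cubes of side at least one, whose sides sum to $\lessapprox M$.*

**Proof** If $M\ge\beta T/2$, use $B$ itself. Otherwise $F_T\le M/T<\beta/2$. By (8), $F_1(\theta)\ge\beta$ then forces $|G_s(\theta)|>\tau$ for some $s$, so the families $\mathcal H_s$ form a cover. Since $M_s\le2M/s$, their sides sum to $\lessapprox\sum_ssM_s\lessapprox M$. ∎

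A *mark* is a point $(x,y)\in[0,1)^m\times\mathbb R$. Its *height* in the frame is $z=(y-h_{\theta_B}(x))/\upsilon$, and it is *near* $\theta$ if $|z-u_\theta(x)|\le1$.

Put $C_1=C_0+1$. For a dyadic cube $Q\subset B$ of side $s\ge1$ and a cell $J$, the *window* of $Q$ in $J$ is the interval of heights within $C_1s$ of $u_{\theta_Q}(x_J)$. It contains every height within one of $u_\theta(x)$, for all $\theta\in Q$ and $x\in J$. So a mark outside the window is near no $\theta\in Q$, and it lies on the same side of all their graphs.

**Lemma 5** *Suppose that each cell has at most $k$ marks, where $1\le k\le k_0$. In time $\lessapprox\ell^mk$, one can find disjoint dyadic cubes $Q\subset B$ with sides between $1$ and $TN^{-\gamma/2}$, and integers $1\le k_Q\le k$, such that:*

*(a) if $\theta\in B$ lies in no $Q$, then fewer than $\beta\ell^m$ cells have a mark near $\theta$;*

*(b) for each $Q$, at most $\beta\ell^m$ cells have more than $k_Q$ marks in the window of $Q$;*

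*(c) $\sum_Qk_Q\lessapprox k$.*

*The marks in the windows of the remaining cells in (b) can be listed within the same time.*

**Proof** Let $S(x,y)$ indicate that the cell of $x$ has a mark with height within $2$ of $y$. If a cell has a mark near $\theta$, then $S_1(x,u_\theta(x))=1$ throughout that cell. Apply Lemma 4 with $M=4k$, and let $U$ be the union of the resulting cubes. Every $\theta\notin U$ satisfies the conclusion of (a).

Let the cubes $Q$ be a cover of $U$, by dyadic cubes of side at least one, with the *smallest possible sum of sides*. It is found by dynamic programming on the ancestors of the given cubes, since a cube contained in $U$ is optimally covered by itself. The sum of the sides is $\lessapprox k$. Hence there are $\lessapprox k$ cubes, and by (6) each has side at most $TN^{-\gamma/2}$ when $D$ and $t$ are large.

Let $k_Q$ be the least positive integer for which (b) holds. To prove (c), fix a side $s$ and an integer $j\ge2$. Let $S'(x,y)$ indicate that at least $j$ marks of the cell of $x$ have height within $2C_1s$ of $y$. This score has complexity $k$, and

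$$\int S'(x,y)\,dy\le4C_1sk/j.$$

Suppose that $Q$ has side $s$ and $k_Q\ge j$. Then more than $\beta\ell^m$ cells have at least $j$ marks in its window. In those cells $S'_1(x,u_\theta(x))=1$ for every $\theta\in Q$. By Lemma 4, the union of all such $Q$ has a cover with sum of sides $\lessapprox sk/j$.

Substituting this cover for those cubes cannot improve on the optimal cover. There are therefore $\lessapprox k/j$ such cubes. Summing over $j\le k$ and the $O(\log N)$ values of $s$ proves (c).

After the heights in each cell are sorted, binary search gives all the window counts. The lists have total size at most $\ell^m\sum_Qk_Q$. ∎

### 3.3 Global guarantee

**Theorem 1** *Fix a scalar or projective model as in Sec. 2.2, and constants $\kappa,\gamma,\delta,\eta,A$ as above. There is a deterministic algorithm that, given any $N$ measurements and any $\varepsilon\ge0$, takes $O(N^{1+\eta})$ time and returns $\hat\theta\in\Theta$ with*

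$$\mathcal C_{\varepsilon'}(\hat\theta)\ge(1-\delta)|\mathcal I|$$

*for every $(\kappa,\gamma)$-spread consensus set $\mathcal I$ at threshold $\varepsilon$. Here $\varepsilon'=\varepsilon+N^{-A}$ for scalar models, and $\varepsilon'=(1+\delta)\varepsilon+N^{-A}$ for projective models.*

In particular, if some maximum consensus set is spread, the guarantee is relative to the global optimum of (1).

**Proof** It suffices to find, for each cap $\mu$, an estimate with

$$\mathcal C^\mu_{\varepsilon'}(\hat\theta)\ge\mathcal C^\mu_\varepsilon(\theta^*)-\delta_0\quad\text{for all }\theta^*\in\Theta. \tag{15}$$

Indeed, let $\mathcal I$ be a non-empty spread consensus set of $\theta^*$. Each cell contains at most $\mu_0=2^m\kappa|\mathcal I|/\ell^m$ of its members. Let $\mu$ be the power of two in $[\mu_0,2\mu_0)$. Then $\mu\ell^m\mathcal C^\mu_\varepsilon(\theta^*)\ge|\mathcal I|$, and (15) gives

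$$\mathcal C_{\varepsilon'}(\hat\theta)\ge\mu\ell^m\,\mathcal C^\mu_{\varepsilon'}(\hat\theta)\ge|\mathcal I|-\mu\ell^m\delta_0\ge(1-\delta)|\mathcal I|.$$

We try all $O(\log N)$ possible values of $\mu$ and keep the estimate with the largest $\mathcal C_{\varepsilon'}$.

*Scalar models.* Give measurement $i$ the two marks $(x_i,y_i\pm\varepsilon')$. The number of inliers in a cell $J$ at threshold $\varepsilon'$ is the signed count

$$\#\{i:x_i\in J,\ y_i-\varepsilon'\le h_\theta(x_i)\}-\#\{i:x_i\in J,\ y_i+\varepsilon'<h_\theta(x_i)\}. \tag{16}$$

We build a tree. A node has a dyadic cube $B$, a *load* $k$, and a set of *live* cells. Each live cell carries at most $k$ marks and an integer offset. Throughout $B$, the offset plus the signed count of these marks equals (16). The root has cube $\Theta$ and load $k_0$. Its live cells are those with at most $k_0$ marks, which excludes at most $\beta\ell^m$ cells.

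A node is terminal if its side, in the original units, is at most $N^{-A}/C_0$. There we record the centre of $B$, with the value of (7) at threshold $\varepsilon'$ summed over the live cells only.

At any other node, use the standard frame and apply Lemma 5. Each cube $Q$ becomes a child with load $k_Q$. The exceptional cells of Lemma 5(b) cease to be live in that child. In the other live cells, the marks in the window are kept, and the rest are absorbed into the offset by prefix sums.

At the same node we define a score $S$. In a live cell, evaluate the offset plus the signed count with every $u_\theta(x_i)$ replaced by the height $y$. Divide by $\mu$ and clip to $[0,1]$. In the other cells put $S=0$. Compute the partition of Lemma 3(b), and refine it so that every child is a union of parts. For each part outside the children, record its centre with its value.

Sides shrink by a factor $N^{\gamma/2}$ at each level, so the depth is at most $L$. Each node has therefore lost at most $(L+1)\beta\ell^m$ cells. If a live cell has no mark near $\theta$, then $S_1(x,u_\theta(x))$ equals its true capped count throughout the cell. By Lemma 5(a), every recorded value is within $(L+3)\beta$ of $\mathcal C^\mu_{\varepsilon'}$ at the recorded point. For a recorded part, this holds throughout the part.

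Now $\theta^*$ lies in a recorded part or in a terminal cube. In the second case, every $\varepsilon$-inlier of $\theta^*$ is an $\varepsilon'$-inlier of the centre. In both cases some recorded value is at least $\mathcal C^\mu_\varepsilon(\theta^*)-(L+3)\beta$. The point with the largest recorded value therefore satisfies (15).

A node of load $k$ costs $\lessapprox\ell^mk$. By Lemma 5(c), and because $L$ does not depend on $D$ or $t$, all the loads sum to $\lessapprox k_0$. By (6), the total time is $\lessapprox N$.

*Projective models.* Replace $\varepsilon$ by $\max(\varepsilon,N^{-A}/2)$. It then suffices to prove (15) with $\varepsilon'=(1+\delta)\varepsilon$. We may assume $\mathcal C^\mu_\varepsilon(\theta^*)>\delta_0$, as otherwise there is nothing to prove.

Let $\upsilon$ be the largest power of two not exceeding $\delta\varepsilon/(10C_0)$. If $\upsilon>1$, residuals vary by at most $\delta\varepsilon$ over $\Theta$, and any estimate will do. Otherwise let $\rho_*$ be the smallest power of two that is at least $\min(1,T\varepsilon)$.

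We first localize the two coordinates in turn, using Lemma 1(a). For the first coordinate, use the marks $(x_i,y_{i,1})$ and build a tree with Lemma 5 as above, without offsets or recorded values. Stop at side at most $\rho_*$. For each terminal node, start a second tree on the whole parameter cube of the second coordinate. Its root inherits the load, the live cells and the surviving measurements, and it uses the marks $(x_i,y_{i,2})$. Again stop at side at most $\rho_*$. Each tree has depth at most $L$, so all the loads sum to $\lessapprox k_0$.

We claim that one path through the two stages follows $\theta^*$ and keeps all of its inliers in the live cells. At a non-terminal node the unit is at least $\varepsilon$, so the marks of these inliers are near $\theta^*$. At least $(\delta_0-(2L+1)\beta)\ell^m\ge\beta\ell^m$ live cells contain such a mark. By Lemma 5(a), the relevant coordinates of $\theta^*$ lie in a child. The windows of that child retain the marks, and the claim follows by induction.

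A final node has one cube for each coordinate. Enlarge both to their dyadic ancestors of side $\rho_*$. The parameters that project into both form a dyadic cube $B\subset\Theta$ of side $\rho_*$, or the empty set, in which case the node is discarded. With the unit $\upsilon$, the cube $B$ is a frame, since $1\le\rho_*/\upsilon=O(T)$.

In this frame put $z_i=(y_i-h_{\theta_B}(x_i))/\upsilon$. For each live cell and each pixel, count the surviving measurements of the cell with $z_i$ within $(1+\delta/2)\varepsilon/\upsilon$ of the pixel centre. Let $S$ be this count, divided by $\mu$ and capped at one, and put $S=0$ in the other cells. Since $\varepsilon/\upsilon=O(1)$, the complexity of $S$ is the load of the node.

For $x$ in the cell of $x_i$, every pixel that contributes to $S_1(x,u_\theta(x))$ has its centre within $2$ of $u_\theta(x_i)$. Also $\delta\varepsilon/(2\upsilon)\ge5$. Hence

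$$F_1(\theta)\le\mathcal C^\mu_{(1+\delta)\varepsilon}(\theta)$$

for every final node and every $\theta\in B$. At the node that follows $\theta^*$, we also have

$$F_1(\theta^*)\ge\mathcal C^\mu_\varepsilon(\theta^*)-(2L+1)\beta.$$

Apply Lemma 3(b) at every final node, and return the centre of the part with the largest value. It satisfies (15), and the total time is $\lessapprox\ell^mk_0=O(N)$.

In both cases, taking $D$ and then $t$ large enough makes the running time $O(N^{1+\eta})$. ∎

### 3.4 Main algorithm

Algorithm 1 collects the steps of the proof. Nodes at the same depth are independent sub-problems, as are blocks of the same size in the merge step.

**Algorithm 1** Multiscale M-estimator.

```
Require: measurements (x_i, y_i), threshold ε.
for each cap μ = 1, 2, 4, ..., O(N) do
    Discard the cells with more than k_0 marks.
    if the model is scalar then
        Zoom (Lemma 5) on the marks y_i ± ε', down to side N^(-A)/C_0.
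        At inner nodes, merge (Lemma 3); record the parts outside the children.
        At terminal nodes, record the centre.
    else
        Zoom on the first coordinate, then on the second, down to side ρ*.
        At final nodes, merge with the ℓ2 score; record all parts.
    end if
    θ_μ ← the recorded point with the largest value.
end for
return the θ_μ with the largest consensus at threshold ε'.
```

## 4 Applications

RANSAC's cost is usually stated in terms of the inlier rate, so we restate Theorem 1 in those terms.

**Corollary 1** *Fix a model as in Sec. 2.2 and constants $\kappa_0,\delta,\eta,A$. Suppose that measurements are drawn independently from $wP_{\rm in}+(1-w)P_{\rm out}$, with $w$ known and $P_{\rm out}$ arbitrary. Under $P_{\rm in}$, suppose that $x$ has density at most $\kappa_0$ and that the residual at some fixed $\theta^*\in\Theta$ is at most $\varepsilon$. Then $O(w^{-(m+1)-\eta})$ samples and operations suffice to find $\hat\theta$ whose inlier probability at threshold $\varepsilon'$ is at least $(1-\delta)w$. The success probability tends to one as $w\to0$. Here $\varepsilon'$ is as in Theorem 1, with $w^A$ in place of $N^{-A}$.*

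**Proof** Draw $N=\lceil w^{-(m+1)-\eta/2}\rceil$ samples. With probability tending to one, $(1+o(1))wN$ of them come from $P_{\rm in}$. This exceeds $N^{m/(m+1)}$ by a fixed power of $N$, so these samples are spread for some fixed $\kappa$ and $\gamma$, again with probability tending to one. Apply Theorem 1 with $\delta/2$ and a sufficiently small exponent.

The inlier regions form a semi-algebraic family, which has finite VC dimension. With probability tending to one, their empirical and true probabilities therefore differ uniformly by $O(\sqrt{\log N/N})=o(w)$. ∎

| Model | $m$ | Parameters | RANSAC trials | Corollary 1, total time |
|---|---|---|---|---|
| Polynomial curve | 1 | $d$ | $w^{-d}$ | $w^{-2-\eta}$ |
| Polynomial surface | 2 | $d$ | $w^{-d}$ | $w^{-3-\eta}$ |
| Homography | 2 | 8 | $w^{-4}$ | $w^{-3-\eta}$ |
| Projective camera | 3 | 11 | $w^{-6}$ | $w^{-4-\eta}$ |

Table 1: Dependence on the inlier rate. The RANSAC column omits the cost of verification. The last column requires spread inliers, which RANSAC does not need in order to draw a clean sample.

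### 4.1 Polynomial regression

For curves of any fixed degree, Theorem 1 gives near-linear time with slightly more than $\sqrt N$ spread inliers. The spread assumption cannot be replaced by a lower bound on the number of inliers alone.

To see this, take $d+1$ equally spaced source points. The values $y_0,\dots,y_d$ at these points lie on a polynomial of degree below $d$ exactly when $\sum_j(-1)^j\binom djy_j=0$. After rescaling, an instance of $(d+1)$-SUM on lists of $k$ integers of size $k^{O(d)}$ thus becomes a regression problem with $k$ measurements per source point. Repeat each measurement $k^2$ times, so that a solution has at least $N^{2/3}$ inliers. The guarantee of Theorem 1 on this input, with $\varepsilon=0$, $\delta<1/(d+1)$ and $A$ large, would decide the instance in $O(k^4)$ time for every fixed $d$. This contradicts the Exponential Time Hypothesis [17].

### 4.2 Homography estimation with quasi-convex residuals

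An invertible homography that sends no point of the closed source image to infinity has the form (3) with $m=2$, and its Jacobian has rank two. Theorem 1 therefore applies to any compact family of such homographies, with the $\ell_2$ transfer error. For example, suppose that $N^{0.7}$ correct matches are distributed uniformly over the image. RANSAC draws about $N^{1.2}$ samples before it finds a clean one, whereas Algorithm 1 finishes in $O(N^{1+\eta})$ time.

### 4.3 Camera resectioning

A camera matrix of rank three, with the scene cube in front of it, gives a projective model with $m=3$. The residual (1) is the reprojection error. Here the inlier scene points must be spread through a volume; points confined to a smooth surface do not satisfy Definition 1.

## 5 Conclusions

For the fixed non-degenerate models of Sec. 2.2, the largest spread consensus set can be matched within a factor $1-\delta$, at a slightly enlarged threshold, deterministically and in near-linear time. The cost in terms of the inlier rate is governed by the dimension of the source domain rather than by the minimal sample size.

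The result is asymptotic. Its constants grow quickly with $d$, $1/\gamma$ and $1/\eta$, and we make no claim of practical speed. It remains open whether the exponent $m+1$ is optimal, and whether an exponent independent of $d$ is possible for general vector-valued models such as polynomial image warps.
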